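# On the noise tolerance of data-driven terminal ingredients when the extended state is not controllable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal ingredients for data-driven model predictive control (MPC) are designed for an extended state made of the last $l$ inputs and outputs. This state is controllable only if $pl=n$, where $p$ is the number of outputs and $n$ is the order of the plant. We study the case $pl>n$ for noisy experiments that start at rest, when only $l$ and an energy bound on the equation error are known. Let $r$ be $l$ minus the smallest observability index. We prove that the models consistent with the data have no common quadratic terminal ingredients once the bound reaches $1+1/r$ times the actual noise energy. At twice the actual energy, one of them cannot be stabilized by any controller. Both statements hold for every input, noise sequence and data length. The factor $1+1/r$ is sharp. For long, persistently exciting experiments with small white noise in a minimal model, a known linear matrix inequality (LMI) succeeds below it, and no controller succeeds above it. Finally, for Gaussian noise and large $r$, every method needs $(1-o(1))r^2$ samples to find quadratic terminal ingredients for the data-generating model, in the worst case over mildly colored noise and at any signal-to-noise ratio. In the same setting, the LMI needs $O(l^2)$ samples if the noise is small.

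## 1. Introduction

The fundamental lemma of Willems et al. (2005) makes it possible to run MPC on measured trajectories in place of a model (Coulson et al., 2019). Stability guarantees usually rest on a terminal cost and a terminal set, which must then also be computed from data. Berberich et al. (2021) do this with an LMI for the extended state, building on the robust design of Berberich et al. (2023). They also give a version for noisy data with an energy bound. The same extended state underlies many direct output-feedback designs, starting with De Persis and Tesi (2020).

Berberich et al. (2021) show that the extended state is controllable if and only if $pl=n$. This condition fails whenever the lag is overestimated, and it fails for every $l$ if the observability indices are not all equal. They leave the uncontrollable case open, as does the survey by Berberich and Allgöwer (2024). Without noise, the obstacle is a rank-deficient data matrix. Noise typically restores full rank, so one might expect the design to work once the signal-to-noise ratio is high.

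In this paper, we show that for $pl>n$ the deciding quantity is the *tightness of the noise bound*. We consider experiments from rest and admit all models of lag at most $l$. With $r$ as in the abstract, the results are as follows.

- If the bound is at least $1+1/r$ times the actual noise energy, common quadratic terminal ingredients never exist. At twice the actual energy, some consistent model is not even stabilizable (Theorem 6).
- For white equation errors, stable uncontrollable modes, long persistently exciting experiments and small noise, we find the exact threshold. Below it, the existing LMI works for every multivariable plant. For a minimal model the threshold is $1+1/r$, and above it no controller of any kind works (Theorem 10).
- For Gaussian noise, no other noise description or method avoids a data length of order $r^2$ for quadratic terminal ingredients, in the worst case over mildly colored noise. For small noise, the LMI succeeds with order $l^2$ samples (Theorem 12).

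Alsalti et al. (2025) and Li et al. (2024) treat $pl>n$ by reducing or augmenting the extended state. These constructions are tied to the order of the plant and do not cover all models of lag $l$. For a given noisy data set, exact LMI tests are due to van Waarde et al. (2024) and Kristović et al. (2026), and Yang et al. (2026) give a sufficient LMI for terminal ingredients. Our question is when any experiment can pass such a test.

For noise-free data, it is known that an overparametrized model can hide an unstable common factor, see, e.g., Dinh et al. (2026). With noise, this factor also filters the equation error, and we compute the energy that this costs. Peregudin and Dinh (2026) find exact noise limits for scalar plants, which grow with the input amplitude. Tsiamis et al. (2022) and Zeng et al. (2023) prove sample lower bounds for specially constructed plants with limited input power. The limits below apply to every plant with $pl>n$ and to inputs of any size.

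Section 2 introduces the setting. Section 3 contains the main results, Section 4 gives two examples, and Section 5 concludes.

*Notation.* The integers from $a$ to $b$ form the set $\mathbb I_{[a,b]}$, and $u_{[a,b]}$ stacks $u_a,\dots,u_b$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. For a transfer function in $\lambda$, $\|\cdot\|_\infty$ is its largest norm on $|\lambda|=1$. A *Lyapunov matrix* of $A$ is a matrix $P\succ0$ with $A^\top PA\prec P$. Blocks determined by symmetry are marked $\star$. An input is persistently exciting of order $L$ if its Hankel matrix with $L$ block rows has full row rank.

## 2. Preliminaries

We first recall the extended state (Section 2.1) and the design from noisy data (Section 2.2). Section 2.3 states the problem.

### 2.1 Extended state representation

The plant is a controllable and observable system
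$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Its observability indices $0\le\nu_1\le\dots\le\nu_p$ sum to $n$, and $\nu_p$ is its lag. Given $l\ge\max\{\nu_p,1\}$, set
$$h:=pl-n,\qquad r:=l-\nu_1 .$$
Both numbers are zero if $pl=n$ and positive otherwise. For $p=1$, both equal $l-n$.

The extended state, of dimension $n_\xi=(m+p)l$, and the regressor are
$$\xi_t:=\begin{bmatrix}u_{[t-l,t-1]}\\ y_{[t-l,t-1]}\end{bmatrix},\qquad z_t:=\begin{bmatrix}\xi_t\\u_t\end{bmatrix}.$$
Shifting the window gives $\xi_{t+1}=A'\xi_t+B'u_t+B_wy_t$ with known matrices $A'$, $B'$ and $B_w=[0\;\;I]^\top$. A *model* is any matrix $\Delta\in\mathbb R^{p\times(n_\xi+m)}$. With an equation error $d_t$, it defines
$$y_t=\Delta z_t+d_t,\qquad \xi_{t+1}=\tilde A\xi_t+\tilde Bu_t+B_wd_t,\tag{2}$$
where $[\tilde A\;\;\tilde B]=[A'\;\;B']+B_w\Delta$.

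We call a model controllable or stabilizable if $(\tilde A,\tilde B)$ is. It *represents* the plant if its transfer function from $u$ to $y$ is that of (1). In that case, the reachable subspace $\mathcal R$ of $(\tilde A,\tilde B)$ consists of the trajectories of (1) of length $l$ and has dimension $ml+n$ (Berberich et al., 2021, proof of Lemma 13).

### 2.2 Terminal ingredients from noisy data

We take the origin as the setpoint and fix weights $Q,R\succ0$.

**Definition 1.** A pair $(P,K)$ with $P\succ0$ is *valid* for $\Delta$ if
$$\|(\tilde A+\tilde BK)\xi\|_P^2-\|\xi\|_P^2+\|K\xi\|_R^2+\Big\|\Delta\begin{bmatrix}\xi\\K\xi\end{bmatrix}\Big\|_Q^2<0\tag{3}$$
for all $\xi\ne0$. A set of models has *common terminal ingredients* if one pair is valid for all of them.

A valid pair provides the terminal cost $\|\xi\|_P^2$, and a small sublevel set serves as the terminal set. Strictness in (3) does not affect existence. Indeed, if $(P,K)$ satisfies the non-strict inequality, then (3) holds with the same $K$ and the cost
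$$(l+1)\|\xi_t\|_P^2+\sum_{j=1}^l(l+1-j)\big(\|u_{t-j}\|_R^2+\|y_{t-j}\|_Q^2\big).\tag{4}$$

Given data $Z=[z_0\,\cdots\,z_{N-1}]$, $Y=[y_0\,\cdots\,y_{N-1}]$ and a noise bound $\Theta\succeq0$, the *consistent* models are
$$\mathcal D(\Theta):=\{\Delta\mid (Y-\Delta Z)(Y-\Delta Z)^\top\preceq\Theta\}.$$
The design of Berberich et al. (2021, Proposition 10 and Remark 11, with $\Theta=\bar dI$) searches for $\mathcal X\succ0$, $M$ and $\tau\ge0$ such that
$$\begin{bmatrix}\tau P_\Theta-\begin{bmatrix}\mathcal X&0\\0&0\end{bmatrix}&\begin{bmatrix}A'\mathcal X+B'M\\\mathcal X\\M\end{bmatrix}&0\\ \star&-\mathcal X&\begin{bmatrix}Q^{1/2}B_w^\top\mathcal X\\R^{1/2}M\end{bmatrix}^\top\\ \star&\star&-I\end{bmatrix}\prec0,\tag{5}$$
where
$$P_\Theta:=\begin{bmatrix}B_w(\Theta-YY^\top)B_w^\top&B_wYZ^\top\\\star&-ZZ^\top\end{bmatrix}.$$
The next two statements are known.

**Proposition 2.** For each solution of (5), the pair $P=\mathcal X^{-1}-B_wQB_w^\top$, $K=M\mathcal X^{-1}$ is valid for all models in $\mathcal D(\Theta)$. If $Z$ has full row rank and $\mathcal D(\Theta)\neq\emptyset$, every such pair arises in this way.

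*Proof.* Let $\mathcal Q=P-K^\top RK$, let $\mathcal A$ stack $A'+B'K$, $I$ and $K$, and let $\mathcal L=\operatorname{diag}(\mathcal X,0)-\mathcal A\mathcal Q^{-1}\mathcal A^\top$. By Schur complements, (5) means $\mathcal Q\succ0$ and $\mathcal L\succ\tau P_\Theta$. Likewise, (3) means $\mathcal Q\succ0$ and $[I\;X]\mathcal L[I\;X]^\top\succ0$ for $X=B_w\Delta$. Consistent models satisfy $[I\;X]P_\Theta[I\;X]^\top\succeq0$, which proves the first claim.

If $Z$ has full row rank, the last inequality has no other solutions $X$. The matrix S-lemma (van Waarde et al., 2023, Theorem 4.10) states that such an inequality, if solvable and with negative definite lower right block, implies $[I\;X]\mathcal L[I\;X]^\top\succ0$ only if $\mathcal L\succ\tau P_\Theta$ for some $\tau\ge0$. ∎

**Lemma 3** (Khargonekar et al., 1990; Packard and Doyle, 1990). Let $\beta>0$. The matrices $\hat A+\hat B\Upsilon\hat C$, with $\Upsilon$ real and $\|\Upsilon\|\le\beta$, have a common Lyapunov matrix if and only if $\hat A$ is Schur and $\beta\|\hat C(\lambda I-\hat A)^{-1}\hat B\|_\infty<1$.

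### 2.3 Problem setting

The data are generated by (2) from $\xi_0=0$, with a model $\Delta_\star$ that represents the plant. We write $W=[d_0\,\cdots\,d_{N-1}]$ and call $WW^\top$ the *actual noise energy*. Unless stated otherwise, $d$ is an arbitrary sequence, so it may combine process and measurement noise. The designer knows the data, $l$ and $\Theta$. We ask for which $\Theta$ the set $\mathcal D(\Theta)$ has common terminal ingredients, and how long the experiment must be.

## 3. Terminal ingredients for an uncontrollable extended state

Section 3.1 isolates the part of the extended state that the input cannot affect. Section 3.2 derives a limit on the noise bound, Section 3.3 shows that it is sharp, and Section 3.4 treats the data length.

### 3.1 The uncontrollable part

By the theory of row-reduced matrix fraction descriptions (Kailath, 1980, Chapter 6), the plant is described by $p$ scalar difference equations. The $i$th equation involves only the times $t-\nu_i,\dots,t$, and the coefficient vectors $a_1,\dots,a_p$ of $y_t$ are linearly independent. Solving for $y_t$ gives a model $\Delta_0$, which we call a *minimal model*. For $p=1$, it is the usual model of order $n$, padded with zeros.

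With $e_t:=y_t-\Delta_0z_t$, the $i$th equation reads $a_i^\top e_t=0$. Adding a multiple of equation $i$ to equation $j>i$ neither increases the lag of equation $j$ nor changes $\Delta_0$. We may therefore take the $a_i$ orthonormal in any given inner product.

The $h$ numbers
$$a_i^\top e_{t-j},\qquad i\in\mathbb I_{[1,p]},\quad j\in\mathbb I_{[1,l-\nu_i]},$$
depend only on $\xi_t$. We stack them into $\eta_t=\Psi\xi_t$ and set $\bar\Psi=[\Psi\;\;0]$, so that $\eta_t=\bar\Psi z_t$. By construction,
$$\eta_{t+1}=A_0\eta_t+B_\eta e_t,$$
where $(A_0,B_\eta)$ consists of shift registers of lengths $l-\nu_i$, fed by $a_i^\top e_t$. This pair is controllable, and the first register has length $r$. Let $A_F:=A_0+B_\eta F$.

**Lemma 4.** Suppose $pl>n$.

1. $\Psi$ has full row rank and $\ker\Psi=\mathcal R$. The models representing the plant are exactly $\Delta_F:=\Delta_0+F\bar\Psi$ with $F\in\mathbb R^{p\times h}$.
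2. Under $\Delta_F$, we have $\eta_{t+1}=A_F\eta_t+B_\eta d_t$ for every input. If $A_F$ is not Schur, $\Delta_F$ is not stabilizable. If $(P,K)$ is valid for $\Delta_F$, then $(\Psi P^{-1}\Psi^\top)^{-1}$ is a Lyapunov matrix of $A_F$.
3. There is $x\ne0$ with $x^\top A_F^jB_\eta=0$ for all $F$ and $j\in\mathbb I_{[0,r-2]}$.
4. For each $F$ and $a\neq0$, there is $b$ such that $A_{F+ba^\top}$ is not Schur.

*Proof.* (1) In a nontrivial combination of the rows of $\Psi$, take the smallest delay $j$ that occurs. The coefficient of $y_{t-j}$ is a nontrivial combination of the $a_i$, so it is nonzero. The rows vanish on $\mathcal R$, and $n_\xi-h=\dim\mathcal R$. A model represents the plant exactly if it agrees with $\Delta_0$ on $\mathcal R\times\mathbb R^m=\ker\bar\Psi$.

(2) Under $\Delta_F$ we have $e_t=F\eta_t+d_t$. This gives the recursion, and hence $\Psi(\tilde A+\tilde BK)=A_F\Psi$ for every $K$. Validity implies $(\tilde A+\tilde BK)P^{-1}(\tilde A+\tilde BK)^\top\prec P^{-1}$. Multiply by $\Psi$ and $\Psi^\top$.

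(3) Let $x$ select the last entry of the first register. For $j\le r-1$, the row $x^\top A_F^j$ selects entry $r-j$. The matrix $B_\eta$ acts only on entry $1$ of this register.

(4) By controllability, $a^\top(\lambda I-A_F)^{-1}B_\eta b_0\not\equiv0$ for some $b_0$. The characteristic polynomial of $A_F+sB_\eta b_0a^\top$ is then affine and nonconstant in $s$. Monic Schur polynomials of degree $h$ have bounded coefficients, so $b=sb_0$ works for large $s$. ∎

After normalization by the data, these dynamics will satisfy the hypothesis of the following lemma.

**Lemma 5.** Let $\hat A\in\mathbb R^{h\times h}$ be Schur, let $\hat B\in\mathbb R^{h\times p}$ satisfy $\hat A\hat A^\top+\hat B\hat B^\top=I$, and let $\gamma=\|(\lambda I-\hat A)^{-1}\hat B\|_\infty$.

1. If $x^\top\hat A^j\hat B=0$ for some $x\ne0$ and all $j\in\mathbb I_{[0,r-2]}$, then $\gamma^2\ge r$.
2. There is a real $\Upsilon$ with $\|\Upsilon\|^2\le\min\{1,\,2p/h,\,36/\gamma^2\}$ such that $\hat A+\hat B\Upsilon$ has an eigenvalue of modulus one.

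*Proof.* The controllability Gramian is $I$. Hence each state $\zeta$ can be reached from the infinite past with input energy $\|\zeta\|^2$. The subsequent free response has energy at most $\gamma^2\|\zeta\|^2$, so
$$\mathcal O:=\sum_{j\ge0}(\hat A^\top)^j\hat A^j\preceq\gamma^2I.\tag{6}$$

(1) Let $\|x\|=1$ and $\zeta=(\hat A^\top)^{r-1}x$. Since $\|\hat A^\top w\|^2=\|w\|^2-\|\hat B^\top w\|^2$ for all $w$, we have $\|\zeta\|=1$. Thus $x^\top\hat A^{r-1}\zeta=1$. As $\|\hat A\|\le1$, it follows that $\|\hat A^j\zeta\|\ge1$ for $j\in\mathbb I_{[0,r-1]}$. Now (6) gives $\gamma^2\ge r$.

(2) *The first two bounds.* Take a polar decomposition $\hat A=SU$, with $S=(\hat A\hat A^\top)^{1/2}$ and $U$ orthogonal. The matrix $\Upsilon_0=\hat B^\top(I+S)^{-1}U$ satisfies
$$\hat A+\hat B\Upsilon_0=U,\qquad\|\Upsilon_0\|\le1,\qquad\|\Upsilon_0\|_F^2\le p .$$
The space $\mathbb R^h$ is an orthogonal sum of at least $h/2$ nonzero $U$-invariant subspaces, with projectors $\Pi_i$. Since $\sum_i\|\Upsilon_0\Pi_i\|_F^2\le p$, some $\Upsilon=\Upsilon_0\Pi_i$ has $\|\Upsilon\|^2\le\min\{1,2p/h\}$. On the corresponding subspace, $\hat A+\hat B\Upsilon$ agrees with $U$.

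*The third bound.* Choose $\lambda=e^{\mathrm i\omega}$ and complex vectors $\zeta=\zeta_1+\mathrm i\zeta_2$, $v=v_1+\mathrm iv_2$ with
$$\lambda\zeta=\hat A\zeta+\hat Bv,\qquad\|\zeta\|=1,\qquad\|v\|=1/\gamma.\tag{7}$$
After multiplying both vectors by a phase, $c:=\zeta^\top\zeta\ge0$. Then $\zeta_1\perp\zeta_2$, $\|\zeta_1\|\ge\|\zeta_2\|$ and $c=1-2\|\zeta_2\|^2$. If $\|\zeta_2\|\ge1/6$, take $\Upsilon=\sum_{i=1}^2v_i\zeta_i^\top/\|\zeta_i\|^2$. It satisfies $\Upsilon\zeta=v$ and $\|\Upsilon\|\le6/\gamma$.

Now let $\|\zeta_2\|<1/6$, so that $c>17/18$. Changing the signs of $\hat A$, $\hat B$ and $\lambda$ if needed, assume $|\omega|\le\pi/2$. Complete $[\hat A\;\;\hat B]$ to a real orthogonal matrix. It maps $(\zeta,v)$ to some $(\lambda\zeta,v')$ and preserves both the Hermitian and the bilinear product. Hence $\|v'\|=\|v\|$ and $(\lambda^2-1)c=v^\top v-v'^\top v'$, which gives
$$|\sin\omega|\le\frac{18}{17\gamma^2}.$$
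Next, let $J=(I-\hat A)^{-1}(I+\hat A)$. For real $w=(I-\hat A)\varphi$, the identity $\mathcal O-\hat A^\top\mathcal O\hat A=I$ yields $w^\top\mathcal OJw=\|\varphi\|^2\ge\|Jw\|^2/4$. By (6), $\|J\|\le4\gamma^2$.

Multiply (7) by $e^{-\mathrm i\omega/2}$ and take real parts. This gives $(I-\hat A)\zeta_0=\hat Bv_0$ with $v_0$ real, $\|v_0\|\le1/\gamma$, and
$$\zeta_0=\cos(\omega/2)\,\zeta_1-\sin(\omega/2)\,J\zeta_2 .$$
Since $\cos(\omega/2)\ge1/\sqrt2$ and $|\sin(\omega/2)|\le|\sin\omega|/\sqrt2$,
$$\|\zeta_0\|\ge\frac1{\sqrt2}\Big(\frac{\sqrt{35}}6-\frac{12}{17}\Big)>\frac16 .$$
Thus $\Upsilon=v_0\zeta_0^\top/\|\zeta_0\|^2$ has norm at most $6/\gamma$ and produces the eigenvalue $1$. ∎

The third bound says that the real and complex stability radii of such a pair differ by a factor of at most six. For general systems, their ratio is unbounded (Hinrichsen and Pritchard, 2005). The passage from $\hat A$ to $U$ borrows an idea from paraorthogonal polynomials (Simon, 2005).

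### 3.2 A limit on the noise bound

**Theorem 6.** Suppose $pl>n$ and $\xi_0=0$. The following holds for every data length, input and noise sequence.

1. If $\Theta\succeq(1+1/r)\,WW^\top$, then $\mathcal D(\Theta)$ has no common terminal ingredients. In particular, (5) is infeasible.
2. If $\Theta\succeq\big(1+\min\{1,\,2p/h,\,36/r\}\big)WW^\top$, then $\mathcal D(\Theta)$ contains a model that is not stabilizable.

*Proof.* Write $\Delta_\star=\Delta_{F_\star}$, $A_\star=A_{F_\star}$ and $H=[\eta_0\,\cdots\,\eta_{N-1}]$. The model $\Delta_{F_\star+F}$ has residual $W-FH$ and uncontrollable dynamics $A_\star+B_\eta F$. If $\mathcal D(WW^\top)$ contains a model that is not stabilizable, both claims hold. Assume that it does not. Then $A_\star$ is Schur.

Continue $\eta_{t+1}=A_\star\eta_t+B_\eta d_t$ for $t\ge N$ with $d_t=0$, and set $G=\sum_{t\ge0}\eta_t\eta_t^\top$. If $Ga=0$ for some $a\ne0$, then every $F=ba^\top$ has residual $W$. By Lemma 4(4), this contradicts our assumption. Hence $G\succ0$. Define
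$$\hat F=\sum_{t\ge0}d_t\eta_t^\top G^{-1},\qquad\hat d_t=d_t-\hat F\eta_t,\qquad E=\sum_{t\ge0}\hat d_t\hat d_t^\top .$$
Then $\sum_t\hat d_t\eta_t^\top=0$ and $E\preceq WW^\top$. For $F=\hat F+E^{1/2}\Upsilon G^{-1/2}$, this orthogonality gives
$$\begin{aligned}(W-FH)(W-FH)^\top&\preceq\sum_{t\ge0}(d_t-F\eta_t)(d_t-F\eta_t)^\top\\&=E^{1/2}(I+\Upsilon\Upsilon^\top)E^{1/2}\preceq(1+\|\Upsilon\|^2)\,WW^\top.\end{aligned}\tag{8}$$
Moreover, $G^{-1/2}(A_\star+B_\eta F)G^{1/2}=\hat A+\hat B\Upsilon$, where
$$\hat A=G^{-1/2}(A_\star+B_\eta\hat F)G^{1/2},\qquad\hat B=G^{-1/2}B_\eta E^{1/2}.$$
By (8) with $\Upsilon=0$ and our assumption, $\hat A$ is Schur.

Since $\eta_0=0$, we also have $G=\sum_{t\ge0}\eta_{t+1}\eta_{t+1}^\top$. Inserting $\eta_{t+1}=(A_\star+B_\eta\hat F)\eta_t+B_\eta\hat d_t$ shows that $\hat A\hat A^\top+\hat B\hat B^\top=I$. Lemma 5(1) applies with the vector $G^{1/2}x$, where $x$ is from Lemma 4(3). Thus $\gamma^2\ge r$.

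Under the hypothesis of (1), every $\Upsilon$ with $\|\Upsilon\|^2\le1/r$ gives a consistent model by (8). By Lemma 3, the matrices $\hat A+\hat B\Upsilon$ have no common Lyapunov matrix. Lemma 4(2) now proves (1). Claim (2) follows from (8) and Lemma 5(2). ∎

Theorem 6 contains no signal-to-noise ratio, because a stronger input does not excite $\eta$. Part (2) excludes nonlinear, time-varying and adaptive controllers as well. For one output, it applies as soon as the bound reaches $1+\min\{1,2/r\}$ times the actual energy.

Since $d$ is arbitrary, $\Delta_\star$ need not be the system that actually produced the data. This gives a test that also applies when the true plant has $pl=n$.

**Corollary 7.** Take any data with $\xi_0=0$, and let $W_j$ be the residual matrix of any model that uses only $j<l$ past samples. If $\Theta\succeq(1+\frac1{l-j})W_jW_j^\top$, then $\mathcal D(\Theta)$ has no common terminal ingredients. If $\Theta\succeq(1+\frac2{l-j})W_jW_j^\top$, it contains a model that is not stabilizable.

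*Proof.* A minimal realization of this model has lag at most $j$. Apply Theorem 6 to it, with $r\ge l-j$ and $h\ge p(l-j)$. ∎

**Remark 8.** (a) The proof uses $\xi_0=0$ only through $\eta_0=0$. For a general initial window, Theorem 6 holds after prepending to $W$ any finite sequence that steers $\eta$ from $0$ to $\eta_0$.

(b) Assuming controllability does not help linear controllers. If the inequality in Theorem 6(2) is strict, the model found there is an interior point of $\mathcal D(\Theta)$. Multiplying its coefficients at delay $j$ by $(1+\epsilon)^j$ moves the uncontrollable eigenvalue outside the unit circle. Controllable models are dense, because $y_{1,t}=u_{1,t-l}$, $y_{i,t}=y_{i-1,t-l}$ is one. By continuity of eigenvalues, each strictly proper linear time-invariant controller therefore fails on some controllable consistent model.

### 3.3 The exact threshold

We now show that, for small noise, $\eta$ is essentially the only obstacle. Fix the input and a sequence $\bar d$, and let $d=\varepsilon\bar d$. Then $W=\varepsilon\bar W$ and $H=\varepsilon\bar H$, where $\bar W$ and $\bar H$ do not depend on the input. Let $\Theta=\varepsilon^2\bar\Theta$ with $\bar\Theta\succeq\bar W\bar W^\top$. For an orthogonal projector $\Pi$, define
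$$\mathcal F(\Pi):=\{F\mid(\bar W-F\bar H)\Pi(\bar W-F\bar H)^\top\preceq\bar\Theta\}.$$
We call a set of matrices $F$ *stable* if the matrices $A_\star+B_\eta F$ have a common Lyapunov matrix. For $pl=n$, this condition is void. Let $Z_0$ be the data matrix for $\varepsilon=0$, and let $\Pi_0$ be the orthogonal projector onto $\ker Z_0$.

**Proposition 9.**

1. If $\mathcal D(\Theta)$ has common terminal ingredients for some input and some $\varepsilon>0$, then $\mathcal F(I)$ is stable.
2. Let the input be persistently exciting of order $l+n+1$, and let $\mathcal F(\Pi_0)$ be stable. Then (5) is feasible for all sufficiently small $\varepsilon>0$. Moreover, if $P_0\succ0$ and $K$ satisfy (3) for $\Delta_\star$ on $\mathcal R\setminus\{0\}$, then for small $\varepsilon$ some solution has this $K$ and $\|\xi\|_P=\|\xi\|_{P_0}$ on $\mathcal R$.

*Proof.* (1) The models $\Delta_{F_\star+F}$ with $F\in\mathcal F(I)$ are consistent. Apply Lemma 4(2).

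(2) If $a^\top\bar H\Pi_0=0$ for some $a\ne0$, then $\mathcal F(\Pi_0)$ contains every $ba^\top$, which contradicts Lemma 4(4). So $\bar H\Pi_0$ has full row rank, and $\mathcal F(\Pi_0)$ is compact.

A pair $(P_0,K)$ as in the statement exists because the dynamics on $\mathcal R$ are controllable. Let $P_\eta$ be the common Lyapunov matrix, and set $P=P_0+\mu\Psi^\top P_\eta\Psi$. For $\Delta_{F_\star+F}$ with $F\in\mathcal F(\Pi_0)$, the left side of (3) has the form $q_0(F,\xi)+\mu q_1(F,\xi)$. Here $q_1\le0$, with equality only for $\xi\in\mathcal R$. On $\mathcal R\setminus\{0\}$ we have $q_0<0$, because all these models agree there. By compactness of $\mathcal F(\Pi_0)$ and the unit sphere, one large $\mu$ makes $(P,K)$ valid for all of them.

It remains to show that $\mathcal D(\Theta)$ approaches this family. By the fundamental lemma (Willems et al., 2005), the noise-free data span all trajectories of (1) of length $l+1$. Hence $\operatorname{im}Z_0=\mathcal R\times\mathbb R^m$. Let the rows of $\Gamma$ form a basis of this space. Then $\Gamma Z_0$ has full row rank and $\Gamma Z_0\Pi_0=0$. It follows that $\begin{bmatrix}\bar H\\\Gamma Z\end{bmatrix}$ has full row rank at $\varepsilon=0$. Its singular values therefore stay bounded away from zero for small $\varepsilon$. Since $\bar\Psi Z=\varepsilon\bar H$, the matrix $Z$ has full row rank for small $\varepsilon>0$.

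Every model can be written as $\Delta=\Delta_\star+F\bar\Psi+\varepsilon F'\Gamma$, and then
$$Y-\Delta Z=\varepsilon(\bar W-F\bar H-F'\Gamma Z).$$
For consistent models, $(F,F')$ is thus bounded uniformly in small $\varepsilon$. At a limit point as $\varepsilon\to0$, the matrix $V=\bar W-F\bar H-F'\Gamma Z_0$ satisfies $V\Pi_0V^\top\preceq VV^\top\preceq\bar\Theta$. So the limit model is $\Delta_{F_\star+F}$ with $F\in\mathcal F(\Pi_0)$. Validity is an open condition on $\Delta$, so $(P,K)$ is valid on $\mathcal D(\Theta)$ for small $\varepsilon$. Proposition 2 completes the proof. ∎

Under the conditions of part (2), the design loses nothing on trajectories of the plant. For example, (5) admits the linear quadratic regulator with a terminal cost arbitrarily close to the optimal one on $\mathcal R$. The necessary and the sufficient condition differ by a projector whose rank does not grow with $N$. This difference vanishes for long experiments with random noise.

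**Theorem 10.** Suppose $pl>n$, $\xi_0=0$ and $A_\star$ is Schur. Let $d_t=\varepsilon\bar d_t$, where the $\bar d_t$ are independent and identically distributed with mean zero and covariance $\Sigma\succ0$. Let $\Theta=\rho\,WW^\top$ with $\rho>1$, and define $G$ and $\gamma$ by
$$G=A_\star GA_\star^\top+B_\eta\Sigma B_\eta^\top,\qquad\gamma=\|G^{-1/2}(\lambda I-A_\star)^{-1}B_\eta\Sigma^{1/2}\|_\infty .$$
Then $\gamma^2\ge r$, and each of the following holds with probability tending to one as $N\to\infty$.

1. If $\rho<1+\gamma^{-2}$ and the input is deterministic and persistently exciting of order $l+n+1$, then (5) is feasible for all sufficiently small $\varepsilon>0$.
2. If $\rho>1+\gamma^{-2}$, then $\mathcal D(\Theta)$ has no common terminal ingredients, for any input and any $\varepsilon>0$.
3. If $\rho>1+36\gamma^{-2}$, then $\mathcal D(\Theta)$ contains a model that is not stabilizable, for any input and any $\varepsilon>0$.

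If $\Delta_\star$ is a minimal model, then $\gamma^2=r$, and (3) holds for every $\rho>1+1/r$.

*Proof.* Controllability gives $G\succ0$. The pair $\hat A=G^{-1/2}A_\star G^{1/2}$, $\hat B=G^{-1/2}B_\eta\Sigma^{1/2}$ satisfies the hypotheses of Lemma 5, so $\gamma^2\ge r$. By the ergodic theorem,
$$\frac1N\begin{bmatrix}\bar W\\\bar H\end{bmatrix}\Pi\begin{bmatrix}\bar W\\\bar H\end{bmatrix}^\top\to\begin{bmatrix}\Sigma&0\\0&G\end{bmatrix}\tag{9}$$
in probability for $\Pi=I$. The covariance matrix of each row of $\bar W$ and $\bar H$ is bounded in norm, uniformly in $N$. For a deterministic input, $I-\Pi_0$ is deterministic and has rank at most $n_\xi+m$. So $\bar W(I-\Pi_0)$ and $\bar H(I-\Pi_0)$ are bounded in mean square, and (9) also holds for $\Pi=\Pi_0$.

Define
$$\mathcal E_\rho:=\{F\mid\Sigma+FGF^\top\preceq\rho\Sigma\}=\{\Sigma^{1/2}\Upsilon G^{-1/2}\mid\|\Upsilon\|^2\le\rho-1\}.$$
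The limit in (9) is positive definite. Hence, for any $1<\rho_1<\rho<\rho_2$, we have $\mathcal E_{\rho_1}\subseteq\mathcal F(I)$ and $\mathcal F(\Pi_0)\subseteq\mathcal E_{\rho_2}$ with probability tending to one. By Lemma 3, $\mathcal E_\rho$ is stable exactly if $\rho<1+\gamma^{-2}$. Claims (1) and (2) now follow from Proposition 9, and (3) follows from Lemma 5(2).

For a minimal model, choose the $a_i$ such that the vectors $\Sigma^{1/2}a_i$ are orthonormal. Then $G=I$, and register $i$ has gain $\sqrt{l-\nu_i}$ at every frequency. Thus $\gamma^2=r$. Define $F$ by
$$F\eta_t=\Sigma a_1\cdot\frac1r\sum_{j=1}^ra_1^\top e_{t-j}.\tag{10}$$
Then $F\in\mathcal E_{1+1/r}$. Under $\Delta_F$, the first register has characteristic polynomial $\lambda^r-\frac1r\sum_{j=1}^r\lambda^{r-j}$, which vanishes at $\lambda=1$. ∎

Theorem 10 shows that the factor in Theorem 6(1) cannot be lowered for any plant. For white noise in a minimal model, the LMI also attains the best threshold that any controller can have. How small $\varepsilon$ must be in part (1) depends on the plant, the input and the noise realization.

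We also obtain a robust counterpart of the controllability criterion of Berberich et al. (2021).

**Corollary 11.** For experiments from rest, the following are equivalent.

1. $pl=n$.
2. For each $\rho\ge1$, each $\bar d$ and each input that is persistently exciting of order $l+n+1$, the LMI (5) with $\Theta=\rho\,WW^\top$ is feasible for all sufficiently small $\varepsilon>0$.
3. For some experiment, all models in $\mathcal D(2WW^\top)$ are stabilizable.

*Proof.* Proposition 9 gives (1)⇒(2), Proposition 2 gives (2)⇒(3), and Theorem 6(2) gives (3)⇒(1). ∎

### 3.4 Required data length

The energy of $N$ noise samples has relative fluctuations of order $N^{-1/2}$. A tolerance of $1/r$ therefore suggests that order $r^2$ samples are needed. We show that this holds for every method, including methods that use no energy bound.

In this section, the $d_t$ are independent $\mathcal N(0,\varepsilon^2I)$ vectors, and the $a_i$ are orthonormal. Consider the class
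$$\mathcal M:=\{\Delta_F\mid\|F(\lambda I-A_0)^{-1}B_\eta\|_\infty\le1/2\}.$$
These models all represent the same plant, and they are stabilizable by Lemma 3. They differ only in a mild coloring of the error $e_t$.

A *procedure* chooses $N$ inputs causally, possibly at random and without any bound on their size. It then returns a pair $(P,K)$ or abstains. It may know $\varepsilon$ and $\Delta_0$.

**Theorem 12.** Suppose $pl>n$ and $\xi_0=0$, and let the noise be Gaussian as above.

1. For each $\theta\in(0,1)$, there is a sequence $\kappa_r\to0$, depending only on $\theta$, with the following property. For every $\varepsilon>0$ and every procedure with $N\le\theta r^2$, there is $\Delta_\star\in\mathcal M$ for which a valid pair is returned with probability at most $\kappa_r$.
2. Let $\delta\in(0,1)$ and $\Theta=\varepsilon^2\big(N+\sqrt{2p(p+1)N/\delta}\big)I$. For any data-generating model, (5) yields an invalid pair with probability at most $\delta$. Moreover, there is $c=c(m,p,\delta)$ with the following property. If $N\ge cl^2$, $\Delta_\star\in\mathcal M$, and the input is deterministic and persistently exciting of order $l+n+1$, then (5) is feasible with probability at least $1-\delta$ for all sufficiently small $\varepsilon>0$.
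3. Suppose a method, with any causal input, declares each non-stabilizable model stabilizable with probability at most $\delta$. If it declares $\Delta_0$ stabilizable with probability at least $1/2$, then $N\ge r\log\frac1{4\delta}$.

*Proof.* Let $\phi_t=\Psi_1\xi_t=(a_1^\top e_{t-1},\dots,a_1^\top e_{t-r})$ be the first register. For $f\in\mathbb R^r$, consider the model
$$e_t=a_1f^\top\phi_t+d_t.\tag{11}$$
It satisfies $\Psi_1(\tilde A+\tilde BK)=C_f\Psi_1$. Here $C_f=C_0+\iota f^\top$ is a companion matrix, $C_0$ is the down shift, and $\iota$ is the first unit vector.

(1) *A volume bound.* Fix $(P,K)$, and let $\mathcal P$ be the multiple of $(\Psi_1P^{-1}\Psi_1^\top)^{-1}$ with $\iota^\top\mathcal P\iota=1$. As in Lemma 4(2), the pair is valid for (11) only if $f$ lies in
$$\mathcal V=\{f\mid C_f^\top\mathcal PC_f\prec\mathcal P\}.$$
Put $f_c=-C_0^\top\mathcal P\iota$ and $\Omega=\mathcal P-C_{f_c}^\top\mathcal PC_{f_c}$. Completing the square gives
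$$\mathcal V=\{f\mid(f-f_c)(f-f_c)^\top\prec\Omega\}.$$
If $\mathcal V\neq\emptyset$, then $\Omega\succ0$ and $\mathcal P=\sum_{j\ge0}(C_{f_c}^\top)^j\Omega C_{f_c}^j$. The matrix $\mathcal C=[\iota\;\;C_{f_c}\iota\,\cdots\,C_{f_c}^{r-1}\iota]$ is triangular with unit diagonal. Hence
$$1=\iota^\top\mathcal P\iota\ge\operatorname{tr}(\mathcal C^\top\Omega\mathcal C)\ge r(\det\Omega)^{1/r}.$$
So the ellipsoid $\mathcal V$ has at most the volume of a ball of radius $r^{-1/2}$.

*The posterior.* Draw $f\sim\mathcal N(0,r^{-3/2}I)$. The input rule does not depend on $f$. Given the data and the internal randomness of the procedure, $f$ is therefore Gaussian with precision matrix
$$\Lambda=r^{3/2}I+\varepsilon^{-2}\sum_{t<N}\phi_t\phi_t^\top .$$
Moreover,
$$(\det\Lambda)^{1/r}\le\frac{\operatorname{tr}\Lambda}r\le\sigma:=r^{3/2}+\varepsilon^{-2}\sum_{t<N}(a_1^\top e_t)^2 .$$
Thus $\Lambda^{1/2}\mathcal V$ has at most the volume of a ball of radius $\sqrt{\sigma/r}$. Among sets of a given volume, the centered ball has the largest standard Gaussian measure. For $\theta<\theta'<1$, the average success probability is consequently at most
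$$\Pr(\sigma>\theta'r^2)+\Pr(\chi_r^2\le\theta'r).\tag{12}$$
The second term tends to zero.

For the first term, let $\hat f(\lambda)=\sum_jf_j\lambda^{-j}$. At each point of the unit circle, its real and imaginary parts are Gaussian with variance at most $r^{-1/2}$. Its derivative along the circle is bounded by $r\sum_j|f_j|$, whose mean is at most $r^{5/4}$. A union bound over $r^2$ equally spaced points gives $\|\hat f\|_\infty\to0$ in probability. When $\|\hat f\|_\infty<1$, equation (11) implies
$$\sum_{t<N}(a_1^\top e_t)^2\le(1-\|\hat f\|_\infty)^{-2}\sum_{t<N}(a_1^\top d_t)^2 .$$
Since $N\le\theta r^2$, the first term in (12) also tends to zero, uniformly in the procedure and in $\varepsilon$. Finally, (11) belongs to $\mathcal M$ exactly if $\|\hat f\|_\infty\le1/2$. This event has probability tending to one, and conditioning on it proves (1).

(2) We have $\mathbb E\|\bar W\bar W^\top-NI\|_F^2=p(p+1)N$. So $WW^\top\preceq\Theta$ with probability at least $1-\delta/2$, and the first claim follows from Proposition 2.

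For $\Delta_\star\in\mathcal M$, the matrix $A_\star$ is Schur and
$$(\lambda I-A_\star)^{-1}B_\eta=(\lambda I-A_0)^{-1}B_\eta\big(I-F_\star(\lambda I-A_0)^{-1}B_\eta\big)^{-1}$$
has norm at most $2\sqrt r\le2\sqrt l$. By Lemma 3 and Proposition 9, it suffices to show $\|F\|\le1/(3\sqrt l)$ on $\mathcal F(\Pi_0)$.

Stack the $\bar d_t$ into a standard Gaussian vector $g$. The linear map from $g$ to $e_{[0,N-1]}/\varepsilon$ has singular values in $[2/3,2]$. Hence each row of $\bar W$ or $\bar H$ has the form $(Lg)^\top$ with $\|L\|\le2$, and
$$\mathbb E\,\bar W\bar W^\top=NI,\qquad\mathbb E\,\bar W\bar H^\top=0,\qquad\mathbb E\,\bar H\bar H^\top\succeq\tfrac49(N-l)I .$$
The inner product of two rows has variance at most $2\|L_1^\top L_2\|_F^2\le32N$. Also $\mathbb E\|(I-\Pi_0)Lg\|^2\le4(2m+p)l$, and $\bar H$ has at most $pl$ rows. By Markov's inequality, there is $c_1=c_1(m,p,\delta)\ge\sqrt{2p(p+1)/\delta}$ such that, with probability at least $1-\delta/4$,
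$$\begin{gathered}\|\bar W\bar W^\top-NI\|\le c_1\sqrt N,\qquad\|\bar W\bar H^\top\|\le c_1\sqrt{lN},\\ \|\bar H\bar H^\top-\mathbb E\bar H\bar H^\top\|\le c_1l\sqrt N,\\ \|\bar W(I-\Pi_0)\|^2\le c_1l,\qquad\|\bar H(I-\Pi_0)\|^2\le c_1l^2 .\end{gathered}$$
For $N\ge cl^2$ and large $c$, these bounds give
$$\bar H\Pi_0\bar H^\top\succeq\tfrac N3I,\quad\|\bar W\Pi_0\bar H^\top\|\le2c_1\sqrt{lN},\quad\|\bar\Theta-\bar W\Pi_0\bar W^\top\|\le3c_1\sqrt N .$$
Each $F\in\mathcal F(\Pi_0)$ then satisfies $\frac N3\|F\|^2\le4c_1\sqrt{lN}\|F\|+3c_1\sqrt N$. Therefore
$$\sqrt l\,\|F\|\le12c_1c^{-1/2}+3\sqrt{c_1}\,c^{-1/4},$$
which is at most $1/3$ for large $c$. On an event of probability at least $1-3\delta/4$, the LMI is thus feasible for all $\varepsilon$ below a positive random level. For small $\varepsilon$, it is feasible with probability at least $1-\delta$.

(3) The model (11) with $f=(1/r,\dots,1/r)$ is not stabilizable, see (10). The Kullback–Leibler divergence of the data law under $\Delta_0$ from the law under this model is
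$$\frac1{2\varepsilon^2}\sum_{t<N}\mathbb E_{\Delta_0}(f^\top\phi_t)^2\le\frac N{2r}.$$
By the data processing inequality, applied to the declaration, it is at least $\frac12\log\frac1\delta-\log2$. ∎

For a fixed plant, $l=r+\nu_1$. Parts (1) and (2) therefore match up to a constant factor as $l$ grows. In contrast, order $l$ noise-free samples determine the plant. Volume arguments of the kind used in part (1) are standard in minimax estimation, see Duchi and Wainwright (2013).

**Remark 13.** Part (1) also constrains procedures that are only required to be correct for plants with $pl=n$. Suppose an invalid pair is returned with probability at most $\delta$ for each controllable model. These models are dense, and the data density is continuous in $\Delta$. By Fatou's lemma, the non-strict version of (3) is violated with probability at most $\delta$ for every model. Applying part (1) after the modification (4) shows that, for $N\le\theta r^2$, the procedure abstains with probability at least $1-\delta-\kappa_r$ on some model in $\mathcal M$.

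## 4. Examples

We first compute the threshold at every signal-to-noise ratio for the plant $y_t=u_{t-1}+d_t$. Let $u$ and $d$ be independent white Gaussian sequences with variances $s$ and $1$, and let $\Theta=\rho\,WW^\top$. The regressor has the uncorrelated coordinates

- $u_t,\dots,u_{t-l}$, each with variance $s$;
- $y_{t-j}-u_{t-j-1}$ for $j\in\mathbb I_{[1,l-1]}$, each with variance $1$;
- $y_{t-l}$, with variance $1+s$.

After normalizing these coordinates, $\mathcal D(\Theta)$ tends to a ball of radius $\sqrt{\rho-1}$ as $N\to\infty$. For $K=0$, the squared gain from $d$ to the normalized regressor is $l-1+1/(1+s)$. No $K$ does better, because the impulse response always has at least this energy. By Lemma 3, the threshold for long experiments is
$$\rho^\ast=1+\Big(l-1+\frac1{1+s}\Big)^{-1}.$$

| $\rho^\ast$ | $s=1$ | $s=100$ | $s\to\infty$ |
|---|---|---|---|
| $l=1$ | 3 | 102 | $\infty$ |
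| $l=2$ | 1.667 | 1.990 | 2 |
| $l=5$ | 1.222 | 1.249 | 1.25 |
| $l=10$ | 1.105 | 1.111 | 1.111 |

A single surplus lag removes almost all the benefit of a strong input.

Next, consider the four-tank system of Berberich et al. (2021), which has $p=2$, $n=4$ and $\nu_1=\nu_2=2$. With $l=2$, any fixed overestimate of the noise energy is tolerated once the noise is small enough. With $l=4$, the design fails at $1.5$ times the actual energy. With $l=10$, it fails at $1.125$ times, and at $1.25$ times no controller works.

Suppose $d_t$ is independent and uniform on $[-a,a]^2$, and the energy bound is derived from the amplitude as $\Theta=2Na^2I$. For long experiments, this is about six times the actual energy. For every $l\ge3$, some consistent model is then not stabilizable, however small $a$ is.

## 5. Conclusion

We determined how the condition $pl=n$ affects the design of terminal ingredients from noisy experiments that start at rest, when only a lag bound and an energy bound are known. If it holds, persistent excitation and small noise compensate for any fixed overestimate of the noise energy. If it fails, common quadratic terminal ingredients cease to exist at the factor $1+1/r$, and this factor is sharp. For Gaussian, mildly colored noise, the worst-case data length for such ingredients grows quadratically in $r$, even as the noise vanishes.

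These results concern the offline design, and they leave room for methods that use knowledge of the plant order. The best constant in Theorem 6(2) and the exact constant in the quadratic data length remain open.
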